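\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\cS{\mathcal S}\def\cR{\mathcal R}\def\cN{\mathcal N}\def\cT{\mathcal T}\def\cK{\mathcal K}
\def\KL{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Fundamental Limits of Linear Decoders,\\ and Achieving Them with Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A two-layer autoencoder that compresses a Gaussian source to $r$ bits per coordinate has risk of order $1/r$, far above the Shannon limit $4^{-r}$. We determine how much of this loss is forced by the linear decoder. When the encoder is arbitrary, the optimal risk over all dimensions and all linear decoders is
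\[
4^{-r}\Big(1+\frac{1+o(1)}{6r^3}\Big),\qquad r\to\infty .
\]
Thus linear decoders are asymptotically Shannon-optimal, although we also prove that they miss the limit at every finite rate. The formula is an instance of a general law. If the latent variables take values in a finite symmetric alphabet whose first non-zero Hermite moment is $c_m$, then the optimal relative excess over the Shannon limit, with $r$ latents per coordinate, is $(c_m^2+o(1))r^{1-m}$. The lower bound is uniform in the dimension and assumes nothing about the weights. It is attained by random tight frames, and every asymptotically optimal decoder is close to an incoherent equal-norm tight frame. The law extends to correlated sources with the same constant.
\end{abstract}

\section{Introduction}

Autoencoders with quantized latent variables are the basis of neural lossy compression. Data are often encoded once and decoded many times, so it is attractive to pair a powerful encoder with a very simple decoder. Even linear decoders have been found to work well in this role \cite{YM23}. This leads to the following questions.

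\begin{center}\begin{minipage}{0.85\textwidth}
\textit{How close to the Shannon limit can an autoencoder with a linear decoder come? How does the answer depend on the latent alphabet? What do the best decoders look like?}
\end{minipage}\end{center}

Shevchenko, K\"ogler, Hassani and Mondelli \cite{SKHM23} solved the case of a one-layer encoder. For $x\sim\cN(0,I_d)$ and $n=rd$ neurons with $r\ge1$, the optimal risk of $A\,\mathrm{sign}(Bx)$ in high dimension is
\begin{equation}\label{eq:two}
\frac{\pi/2-1}{r+\pi/2-1},
\end{equation}
and it is attained when $A$ is a multiple of a random tight frame. They point out that this falls short of the distortion-rate function $4^{-r}$, and that for $r>1$ a non-linear decoder recovers a part of the difference.

We keep the linear decoder and remove every restriction on the encoder. The model is
\begin{equation}\label{eq:model}
\hat x=A\,e(x),\qquad A\in\R^{d\times n},\quad e:\R^d\to\cS^n,\qquad \cR(A,e):=d^{-1}\E\|x-\hat x\|^2 .
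\end{equation}
Here $\cS\subset\R$ is a symmetric alphabet with $L$ levels and $e$ is any measurable map, for instance a network of any depth or an iterative search. The sign activation corresponds to $\cS=\{\pm1\}$, and equally spaced levels give finite scalar quantization \cite{MMAT24}. With $r=n/d$, the Shannon limit is $L^{-2r}$. The codebook has $L^n$ points but only $nd$ parameters.

\paragraph{Main contributions.} We find the optimal risk of \eqref{eq:model} at large $r$, including the exact order and constant of its gap to the Shannon limit. Let $c_m$ be the first non-zero Hermite moment of the alphabet, defined in Section \ref{sec:prelim}. Then
\begin{equation}\label{eq:law}
\inf_{d,A,e}\cR(A,e)=L^{-2r}\big(1+(c_m^2+o(1))\,r^{1-m}\big)\qquad\text{as } r\to\infty .
\end{equation}
For bits, $m=4$ and $c_4^2=1/6$. At high rate, almost all of the loss in \eqref{eq:two} is therefore due to the encoder: the linear decoder costs only about $0.12/r^3$ bits per coordinate.
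\begin{itemize}
\item Section \ref{sec:lb} gives the lower bound in \eqref{eq:law}, for every dimension, decoder and encoder (Theorem \ref{thm:lb}). It also shows that the gap is positive at every rate (Proposition \ref{prop:all}) and describes the asymptotically optimal decoders (Proposition \ref{prop:structure}).
\item Section \ref{sec:ub} shows that a random tight frame attains the bound (Theorem \ref{thm:ub}). Up to scale, this is the decoder that is optimal in \cite{SKHM23}. The guarantee holds for any source whose norm concentrates.
\item Section \ref{sec:cov} extends the law to correlated sources (Theorem \ref{thm:cov}).
\end{itemize}

\paragraph{Proof techniques.} The excess risk dominates the divergence between the source and a noisy random codeword. We bound this divergence from below by the squared norm of the cumulant tensor of the codeword, with the sharp constant and with no dependence on the dimension. To do so, we run the Ornstein--Uhlenbeck flow and test the relative score against a polynomial vector field built from the decoder. The norm of the tensor is the sum of the entries of a Hadamard power of the Gram matrix, and its diagonal already gives $d\,r^{1-m}$. For achievability, we bias the latents so that their mean is decoded almost exactly to the input, and apply the second moment method to the fluctuations around this mean.

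\section{Related Work}

\paragraph{Theory of autoencoders.} The closest work is \cite{SKHM23}, from which we take the use of Hadamard powers of a Gram matrix and the choice of Haar frames. Its sequel \cite{KSHM24} proves that deeper decoders help on structured data. Both have a one-layer encoder. For $r\ge1$, the number of cells cut out by $rd$ hyperplanes is at most $(Cr)^d$, so such an encoder has risk $\Omega(r^{-2})$ under any decoder; see \cite{GVT98} for this phenomenon. Yang and Mandt \cite{YM23} split the cost of a neural compressor into terms due to the decoder and to the encoder. Our result evaluates the decoder's share for the class \eqref{eq:model}. Lei, Hassani and Saeedi Bidokhti \cite{LHS24} observe that trained compressors with scalar latents do no better than scalar quantization on Gaussian data, and they introduce lattice-valued latents to improve on this.

\paragraph{Quantization with linear reconstruction.} The uniform scalar quantizer is linear in its bits, and its optimal Gaussian risk is of order $r4^{-r}$ \cite{HN01}. Noise shaping gives exponential accuracy with a fixed alphabet and linear reconstruction \cite{Gun03}, and the efficient encoders of \cite{CG16} come arbitrarily close to the optimal exponent. Related exponential rates for random vector balancing are proved by the second moment method in \cite{TMR20}. Sparse regression codes have linear decoders and reach the Shannon limit \cite{VJT14,VT17}, but they use one-hot sections whose size grows with the dimension. We know of no earlier determination of the gap to the Shannon limit for a fixed scalar alphabet, nor of a converse that separates all linear decoders from that limit uniformly in the dimension when $r\ge1$.

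\paragraph{Entropic central limit theorems.} The link between a mismatched codebook and relative entropy is classical; see \cite{KZ06}. For a normalized sum of $r$ i.i.d.\ scalar variables with a regular density, the divergence from the Gaussian is asymptotic to $\frac12c_m^2r^{2-m}$ \cite{BCG13}. Hermite moments also govern the capacity of finite constellations \cite{WV10}. Our problem allows arbitrary vector weights in arbitrary dimension, and the optimal order per coordinate turns out to be smaller by a factor $r$. The iterated integration by parts that we use is in the spirit of \cite{Bar86,Fat21}.

\paragraph{Conditional second moments.} Conditioning on a few matrix-vector products before computing moments is an idea from spin glass theory \cite{Bol19,DS19}. It was developed for rotationally invariant designs in \cite{LFSW23}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{op}$ for the operator norm, $G^{\circ k}$ for a Hadamard power and $\Pi_F$ for the orthogonal projection onto $F$. The contraction of a symmetric tensor $T$ with a tensor $B$ of lower order is $T[B]$. The Hermite polynomials $h_k$ are orthonormal under $\cN(0,1)$. Constants $c,C>0$ depend only on the alphabet unless stated otherwise. A \emph{Haar frame} consists of the first $d$ rows of a uniformly random rotation of $\R^n$.

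\paragraph{Setup.} Fix $\cS=-\cS$ with $2\le L=|\cS|<\infty$, scaled so that a uniform $s\in\cS$ has unit variance. Define
\[
c_k:=\E\,h_k(s),\qquad m:=\min\{k\ge1:c_k\neq0\}.
\]
The index $m$ is finite because $s$ is not Gaussian, and it is even and at least $4$. The cumulants of $s$ of orders $3,\dots,m-1$ vanish, and the next one is $\kappa_m=\sqrt{m!}\,c_m$. For equally spaced levels,
\[
m=4,\qquad c_4^2=\frac3{50}\Big(\frac{L^2+1}{L^2-1}\Big)^2 .
\]
Eight symmetric levels can have any fourth moment in $(1,4)$. Choosing it equal to $3$ gives a three-bit alphabet with $m\ge6$.

Encoders may use independent randomness. For a given $A$, the best encoder is the nearest-codeword map $e_A(x)\in\arg\min_{s\in\cS^n}\|x-As\|$. We denote the columns of $A$ by $a_1,\dots,a_n$.

\section{Main Results}

In this section $x\sim\cN(0,I_d)$, unless stated otherwise.

\subsection{Fundamental Limits: Lower Bound for All Encoders}\label{sec:lb}

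\begin{theorem}\label{thm:lb}
For every $\epsilon>0$ there is $r_0=r_0(\cS,\epsilon)$ such that, for all $d,n$ with $r=n/d\ge r_0$, all decoders $A$ and all encoders $e$,
\[
\cR(A,e)\ge L^{-2r}\big(1+(c_m^2-\epsilon)\,r^{1-m}\big).
\]
\end{theorem}

The columns of $A$ may have very different lengths, be nearly parallel or satisfy arithmetic relations, as they do in binary expansions and lattice codes.

\medskip\noindent\textit{Proof sketch of Theorem \ref{thm:lb}.} Let $D=\cR(A,e)$. The divergence between the source and $As+\sqrt D z$, with $s$ uniform and $z$ Gaussian, is at most $\frac d2\log(L^{2r}D)$. After whitening and discarding $o(d)$ directions, the columns $w_j$ of the decoder satisfy $\sum_j\|w_j\|^2\approx d$. Lemma \ref{lem:fisher} shows that the divergence is then at least
\[
\Big(\frac{c_m^2}2-o(1)\Big)\sum_{i,j}\ip{w_i}{w_j}^m .
\]
Since $m$ is even, the sum is at least its diagonal part, which by convexity is at least $(1-o(1))d\,r^{1-m}$. The complete argument is in Appendix \ref{app:lb}. \qed

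\medskip
With a smaller constant, the bound holds at all rates. Hence no sequence of linear decoders reaches the Shannon limit at a fixed rate.

\begin{proposition}\label{prop:all}
There is $c=c(\cS)>0$ such that, for all $d,n,A,e$,
\[
\cR(A,e)\ge\begin{cases}L^{-2r}(1+c\,r^{1-m}),& r\ge1,\\ 1-r+rL^{-2}(1+c),&r<1.\end{cases}
\]
\end{proposition}

The proof of Theorem \ref{thm:lb} also identifies the features of an optimal decoder.

\begin{proposition}\label{prop:structure}
Consider a sequence of autoencoders with $r\to\infty$ and $\cR(A,e)\le L^{-2r}(1+(c_m^2+o(1))r^{1-m})$. There are orthogonal projections $\Pi$ of rank $(1-o(1))d$ such that the vectors $b_j=\Pi a_j$ satisfy
\[
\Big\|\sum_jb_jb_j^\top-\Pi\Big\|_{op}\to0,\qquad
\frac1n\sum_j\big(r\|b_j\|^2-1\big)^2\to0,\qquad
\frac1n\sum_{i\ne j}\big(r\ip{b_i}{b_j}\big)^m\to0 .
\]
\end{proposition}

In words, the frame is tight, equal-norm and incoherent. In particular, almost all latents are equally significant, in contrast with the digits of a binary expansion. Both propositions are proved in Appendix \ref{app:lb}.

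\subsection{Tight Frames Achieve the Lower Bound}\label{sec:ub}

\begin{theorem}\label{thm:ub}
For every $\epsilon>0$ there is $r_0=r_0(\cS,\epsilon)$ with the following property. Fix $r\ge r_0$, let $n=\lceil rd\rceil$, and let $A$ be a $d\times n$ Haar frame independent of $x$. Then
\[
\limsup_{d\to\infty}\ \E_A\,\cR(A,e_A)\le L^{-2r}\big(1+(c_m^2+\epsilon)\,r^{1-m}\big).
\]
The same holds for any sequence of sources with $\E(\|x\|/\sqrt d-1)^2\to0$.
\end{theorem}

\noindent\textit{Proof sketch of Theorem \ref{thm:ub}.} Put $q=1/r$. The coordinates of $A^\top x/\sqrt q$ are nearly standard Gaussian. We treat each one as an output of the scalar channel $s\mapsto\sqrt q\,s+\sqrt{1-q}\,z$, and draw the corresponding latent from the posterior. The true output law of this channel is at divergence about $c_m^2q^m/2$ from the Gaussian, and this is the loss per latent. A small correction makes the mean of the latents decode almost exactly to $x$. It remains to find a fluctuation that $A$ maps into a small ball \emph{centered at the origin}. Anderson's inequality controls pairs of such events, so the second moment method succeeds with constant probability. Concentration of measure finishes the proof, which is given in Appendix \ref{app:ub}. \qed

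\medskip
Theorems \ref{thm:lb} and \ref{thm:ub} prove \eqref{eq:law}, with $r$ rational and the infimum taken over $d$ such that $rd$ is an integer. The optimum is also reached by networks of bounded depth in the proportional regime.

\begin{corollary}\label{cor:net}
Let $\cS=\{\pm1\}$, $\epsilon>0$, and let $r\ge r_0(\epsilon)$ be an integer. There are $d_0$ and $C_0$, depending on $r$ and $\epsilon$, with the following property. For every multiple $d$ of $d_0$, a three-layer sign network of width at most $C_0d$ with $rd$ outputs, followed by a linear decoder, has risk at most $4^{-r}(1+(\frac16+\epsilon)r^{-3})$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:ub}, some decoder in some dimension $d_0$ has distinct codewords and achieves this risk. Use it on each block of $d_0$ coordinates. The first layer compares the distances to each pair of codewords, which is an affine threshold test. The second detects the codeword that wins all its comparisons, and the third outputs its bits. Ties have probability zero.
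\end{proof}

\section{Extension to General Covariance}\label{sec:cov}

Let $x\sim\cN(0,\Sigma)$. By scaling we take $\det\Sigma=1$, and we call $\Sigma$ \emph{admissible} if moreover its eigenvalues lie in $[2^{-r},2^r]$. Every eigenvalue then exceeds $L^{-2r}$, so reverse water-filling gives the Shannon limit $L^{-2r}$ again \cite{CT06}.

\begin{theorem}\label{thm:cov}
Theorem \ref{thm:lb} holds for all admissible $\Sigma$, with $r_0$ independent of $\Sigma$, and Proposition \ref{prop:structure} holds with $b_j=\Pi\Sigma^{-1/2}a_j$. Theorem \ref{thm:ub} holds for every sequence of admissible $\Sigma$ with $A=\Sigma^{1/2}W$, where $W$ is a Haar frame; for non-Gaussian sources the norm condition is imposed on $\Sigma^{-1/2}x$.
\end{theorem}

The relative cost of a linear decoder is thus the same for all admissible spectra. Unlike the construction in \cite{SKHM23}, the optimal decoder requires no allocation among the eigenspaces of $\Sigma$. The appendices treat admissible $\Sigma$ directly.

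\section{Discussion}

\paragraph{Encoder versus decoder.} With sign latents, the two-layer autoencoder has risk of order $r^{-1}$. Freeing the decoder cannot improve this beyond order $r^{-2}$. Freeing the encoder improves it to $(1+o(1))4^{-r}$, with the same decoder up to scale.

\paragraph{Choice of the alphabet.} In the two-layer model, the activation enters through its Hermite coefficients. With an unrestricted encoder, only its range matters, and at large $r$ the levels should match as many Gaussian moments as possible. For three-bit latents, equal spacing gives a relative gap of order $r^{-3}$, while the spacing in Section \ref{sec:prelim} gives $O(r^{-5})$.

\paragraph{What remains open.} The constant in \eqref{eq:law} is sharp as $r\to\infty$, and we do not determine the optimum at a fixed $r$. In particular, we do not know whether any encoder improves on the two-layer value $1-2r/\pi$ for bits and $r\le1$. The constant $C_0$ in Corollary \ref{cor:net} is exponential in $rd_0$. Our results do not address encoders of cost polynomial in $r$, or training by gradient methods.

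\appendix
\section{Proofs of the Lower Bounds}\label{app:lb}

Let $W\in\R^{d\times n}$ have columns $w_j$, and suppose that $R:=I-WW^\top\succ0$. The \emph{frame law} $\nu$ of $W$ is the law of $Ws+R^{1/2}z$, where $s$ is uniform on $\cS^n$ and $z\sim\cN(0,I)$ is independent. Define
\[
T:=\sum_jw_j^{\otimes m},\qquad \eta:=\max_{\|u\|=1}\|T[u]\|^2 .
\]
Since $m$ is even,
\begin{equation}\label{eq:T}
\|T\|^2=\sum_{i,j}\ip{w_i}{w_j}^m\ge n^{1-m}\Big(\sum_j\|w_j\|^2\Big)^m,\qquad
p_*:=\max_j\|w_j\|^2\le\min\{1,\eta^{1/m}\}.
\end{equation}
For the last bound, take $u=w_j/\|w_j\|$ and note that $\|T[u]\|\ge T[u^{\otimes m}]\ge\|w_j\|^m$.

Projecting $\nu$ onto a subspace $F$ gives the frame law of $\Pi_FW$ on $F$. By data processing, projecting two laws onto $F$ does not increase their divergence.

\subsection{Reduction to a Divergence}

\begin{lemma}\label{lem:red}
Let $\det\Sigma=1$, $D=\cR(A,e)$ and $H=AA^\top+DI$. Let $\nu$ be the frame law of $W=H^{-1/2}A$, and let $\mu=\cN(0,\Gamma)$ with $\Gamma=H^{-1/2}\Sigma H^{-1/2}$. Then
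\[
\KL(\mu\|\nu)\le\frac d2\log(L^{2r}D),\qquad R\preceq\frac{D}{\lambda_{\min}(\Sigma)}\,\Gamma .
\]
\end{lemma}

\begin{proof}
The codebook is finite, so $0<D<\infty$. At the point $x$, the density of $As+\sqrt Dz$ is at least
\[
L^{-n}(2\pi D)^{-d/2}\exp\big(-\|x-Ae(x)\|^2/(2D)\big).
\]
Take the expected negative logarithm and subtract the differential entropy $\frac d2(1+\log2\pi)$ of $x$. This bounds the divergence by $n\log L+\frac d2\log D$. The divergence is invariant under $H^{-1/2}$, and $R=DH^{-1}$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $\nu$ be a frame law, $\mu=\cN(0,\Gamma)$ and $\delta\in(0,1]$. At most $C\delta^{-2}\KL(\mu\|\nu)$ eigenvalues of $\Gamma$ lie outside $[1-\delta,1+\delta]$.
\end{lemma}

\begin{proof}
Let $F$ be spanned by the $k$ eigenvectors with eigenvalue above $1+\delta$. Under $\nu$, the variable $\|\Pi_Fy\|^2$ is a quadratic form in the independent sub-Gaussian coordinates of $(s,z)$. Its matrix is a projection of rank $k$. The Hanson--Wright inequality \cite{RV13} gives
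\[
\log\E_\nu\exp\big(t(\|\Pi_Fy\|^2-k)\big)\le Ct^2k\qquad(|t|\le c).
\]
By the variational formula for relative entropy, $\KL(\mu\|\nu)\ge t\delta k-Ct^2k$ for $0<t\le c$. Take $t$ to be a small multiple of $\delta$. Negative $t$ handles the eigenvalues below $1-\delta$.
\end{proof}

\subsection{A Dimension-free Bound on the Relative Fisher Information}

For $\rho\in(0,1)$, let $\mu_\rho$ be the law of $\rho y+\sqrt{1-\rho^2}z$ with $y\sim\mu$, and define $\nu_\rho$ likewise. Put
\[
\zeta:=\nabla\log(\mu_\rho/\nu_\rho),\qquad \mathcal I_\rho:=\E_{\mu_\rho}\|\zeta\|^2 .
\]
The relative de Bruijn identity \cite{Ver10} reads $\rho\,\frac{d}{d\rho}\KL(\mu_\rho\|\nu_\rho)=\mathcal I_\rho$. Hence
\begin{equation}\label{eq:bruijn}
\KL(\mu\|\nu)\ge\int_0^1\mathcal I_\rho\,\frac{d\rho}\rho .
\end{equation}

\begin{lemma}\label{lem:fisher}
Let $\nu$ be a frame law on $\R^d$ with $T\ne0$. Let $\mu=\cN(0,\Gamma)$ with $\Gamma\preceq\Lambda I$ and $\Lambda\in[1,2]$, and suppose that $\KL(\mu\|\nu)\le d$. Then
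\[
\mathcal I_\rho\ge\frac{m\,c_m^2\,\rho^{2m}\,\|T\|^2}{\big(\Lambda^{(m-1)/2}+C_\rho\,\mathcal E\big)^2},\qquad
\mathcal E:=\min\Big\{1,\ \eta^{1/(2m)}+\Big(\frac{d\,\eta^{1+1/m}}{\|T\|^2}\Big)^{1/4}\Big\},
\]
where $C_\rho$ depends only on $\cS$ and $\rho$, and is bounded on compact subsets of $(0,1)$. In particular, by \eqref{eq:bruijn},
\begin{equation}\label{eq:crude}
\KL(\mu\|\nu)\ge c\,\|T\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $\rho$, locally uniformly.

\medskip\noindent\textbf{Step 1: lifting.} Let $\xi_j=\sqrt\rho\,s_j+\sqrt{1-\rho}\,g_j$ with independent standard Gaussians $g_j$, and let $u_j=\sqrt\rho\,w_j$. Then $\nu_\rho$ is the law of
\[
y=\sum_j\xi_ju_j+N,\qquad N\sim\cN(0,R_\rho),\qquad R_\rho:=I-\sum_ju_ju_j^\top\succeq(1-\rho)I,
\]
with $N$ independent of $\xi$. Indeed, both laws are those of $\rho Ws$ plus an independent Gaussian vector with covariance $I-\rho^2WW^\top$.

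Let $P$ be the law of $(\xi,N)$, and let $Q$ have density $\mu_\rho(y)/\nu_\rho(y)$ with respect to $P$. Under $Q$ the vector $y$ has law $\mu_\rho$, and the conditional law of $\xi$ given $y$ is the same as under $P$.

\medskip\noindent\textbf{Step 2: integration by parts.} The density $p$ of $\xi_1$ is a symmetric finite mixture of Gaussians with a common variance. Therefore $\int_{|t|}^\infty(1+v)p(v)\,dv\le Cp(t)$. If $f$ is centered under $p$ and grows at most linearly, it follows that
\[
\mathsf Sf(t):=\frac1{p(t)}\int_t^\infty f(v)p(v)\,dv
\]
is bounded. Fubini's theorem gives $\E_P[f(\xi_1)\psi(\xi_1)]=\E_P[\mathsf Sf(\xi_1)\psi'(\xi_1)]$ whenever $\psi$ is $C^1$ and $\psi'(\xi_1)$ is integrable.

Set $\theta_0(t)=t$. For $k\ge1$ write $\mathsf S\theta_{k-1}=\alpha_k+\theta_k$, where $\alpha_k$ is a constant and $\theta_k$ is centered and bounded. For polynomials $\psi$, iteration gives $\E_P[\xi_1\psi(\xi_1)]=\sum_{k\ge1}\alpha_k\E_P\psi^{(k)}(\xi_1)$. For $\psi(t)=t,t^2,\dots$ this is the moment-cumulant recursion, so $k!\,\alpha_k$ is the cumulant of $\xi_1$ of order $k+1$. Thus
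\[
\alpha_1=1,\qquad\alpha_2=\dots=\alpha_{m-2}=0,\qquad\alpha_{m-1}=\frac{\rho^{m/2}\kappa_m}{(m-1)!}.
\]

From now on $\E=\E_Q$. Write $\partial_j=\ip{u_j}\nabla$ and $\zeta_j=\ip{u_j}\zeta$. For a polynomial $\psi$ on $\R^d$, apply the one-dimensional identity to $\psi\,\mu_\rho/\nu_\rho$ as a function of $\xi_j$. We obtain
\begin{equation}\label{eq:ibp}
\E[\theta_{k-1}(\xi_j)\,\psi]=\E\big[(\alpha_k+\theta_k(\xi_j))(\partial_j\psi+\psi\,\zeta_j)\big].
\end{equation}
Integrability holds because $\nu_\rho$ is a finite mixture of Gaussians with a common covariance, so that $\zeta$ grows at most linearly.

\medskip\noindent\textbf{Step 3: the test field.} Using Wick powers with respect to $\mu_\rho$ \cite{Jan97}, define
\[
V(y):=\sum_iw_i\,\wick{\ip{w_i}y^{m-1}},\qquad V_j:=\ip{u_j}V .
\]
The coordinates of $V$ lie in the Gaussian chaos of order $m-1\ge3$. Hence $\E\ip yV=0$ and $\E\nabla V=0$. Moreover, $\sum_j\partial_j^{m-1}V_j=(m-1)!\,\rho^{m/2}\|T\|^2$. Applying \eqref{eq:ibp} with $\psi=\partial_j^{k-1}V_j$ for $k=1,\dots,m$ gives
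\[
\E[\xi_jV_j]=\alpha_{m-1}\partial_j^{m-1}V_j+\sum_{k=1}^m\E\big[(\alpha_k+\theta_k(\xi_j))\,\zeta_j\,\partial_j^{k-1}V_j\big].
\]
Gaussian integration by parts gives $\E\ip NV=\E\ip{R_\rho\zeta}V$. Add these identities, and use $\E\ip yV=0$ and $R_\rho+\sum_ju_ju_j^\top=I$:
\begin{equation}\label{eq:key}
-\rho^m\kappa_m\|T\|^2=\E\ip\zeta V+\sum_j\E[\theta_1(\xi_j)\zeta_jV_j]+\sum_{k=2}^m\sum_j\E\big[(\alpha_k+\theta_k(\xi_j))\,\zeta_j\,\partial_j^{k-1}V_j\big].
\end{equation}

\noindent\textbf{Step 4: the first and last terms.} The covariance of $\mu_\rho$ is at most $\Lambda I$. By the Wick isometry, $\E\ip B{\wick{y^{\otimes l}}}^2\le l!\,\Lambda^l\|B\|^2$ for symmetric tensors $B$ of order $l$. It follows that
\[
|\E\ip\zeta V|\le\sqrt{(m-1)!\,\Lambda^{m-1}\,\mathcal I_\rho}\ \|T\| .
\]
Let $G=W^\top W\preceq I$. The tensors $w_j^{\otimes k}$ have Gram matrix $G^{\circ k}$. The Schur product theorem gives $G^{\circ k}\preceq I\circ G^{\circ(k-1)}\preceq p_*^{k-1}I$. Thus, for $1\le k\le m$,
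\begin{equation}\label{eq:der}
\sum_j\E(\partial_j^{k-1}V_j)^2\le C\sum_j\|T[w_j^{\otimes k}]\|^2\le C\,p_*^{k-1}\|T\|^2 .
\end{equation}
Since $\sum_j\zeta_j^2\le\|\zeta\|^2$, the last term of \eqref{eq:key} is at most $C\sqrt{p_*\mathcal I_\rho}\,\|T\|$ in absolute value. In the same way, the middle term is at most $C\sqrt{\mathcal I_\rho}\,\|T\|$.

\medskip\noindent\textbf{Step 5: a second bound on the middle term.} Both $\zeta_j$ and $V_j$ are functions of $y$, so $\theta_1(\xi_j)$ can be replaced by $\bar\theta_j:=\E[\theta_1(\xi_j)\mid y]$. The point is that $y$ carries only $O(d)$ information about the $n$ variables $\xi_j$. Under $P$, the density of $y$ given $\xi$ is at most $(2\pi(1-\rho))^{-d/2}$. By Bayes' rule,
\[
\E\,\KL(P_{\xi|y}\|P_\xi)\le-\frac d2\log(2\pi(1-\rho))-\E\log\mu_\rho(y)+\KL(\mu_\rho\|\nu_\rho)\le Cd .
\]
As $P_\xi$ is a product law, the divergence on the left dominates the sum of the divergences of the marginals. The function $\theta_1$ is bounded and centered, so Pinsker's inequality yields $\sum_j\E\bar\theta_j^4\le C\sum_j\E\bar\theta_j^2\le Cd$.

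Next, $\E V_j^2\le C\|T[w_j]\|^2\le C\eta p_*$. Gaussian hypercontractivity and \eqref{eq:der} give
\[
\sum_j\E V_j^4\le C\sum_j(\E V_j^2)^2\le C\eta p_*\|T\|^2 .
\]
By H\"older's inequality, the middle term of \eqref{eq:key} is at most $C\sqrt{\mathcal I_\rho}\,(d\,\eta\,p_*\|T\|^2)^{1/4}$ in absolute value.

Combining these bounds with \eqref{eq:T}, we arrive at
\[
\rho^m|\kappa_m|\,\|T\|\le\sqrt{(m-1)!\,\mathcal I_\rho}\,\big(\Lambda^{(m-1)/2}+C\mathcal E\big).
\]
This is the claim, since $\kappa_m^2/(m-1)!=m\,c_m^2$.
\end{proof}

\subsection{Concluding the Argument}

\begin{proof}[Proof of Theorem \ref{thm:lb}, for admissible $\Sigma$]
It suffices to consider a sequence of instances with $r\to\infty$ and $L^{2r}D\le1+Cr^{1-m}$, and to show that $\log(L^{2r}D)\ge(c_m^2-o(1))r^{1-m}$. Take $\mu,\nu$ from Lemma \ref{lem:red}, so that $\cK:=\KL(\mu\|\nu)\le Cd\,r^{1-m}$.

Let $F_1$ be the spectral subspace of $\Gamma$ for the interval $[1-r^{-1/2},1+r^{-1/2}]$. By Lemma \ref{lem:cov}, its codimension is at most $Cd\,r^{2-m}$. Project both laws onto $F_1$, and call the resulting tensor $T_1$. By \eqref{eq:crude}, $\|T_1\|^2\le Cd\,r^{1-m}$.

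The non-negative quadratic form $u\mapsto\|T_1[u]\|^2$ has trace $\|T_1\|^2$. It is therefore at most $r^{3/2-m}\|u\|^2$ on a subspace $F\subset F_1$ whose codimension in $F_1$ is at most $Cd\,r^{-1/2}$. Project onto $F$, and let $w_j,R,T,\eta$ now refer to the projected frame law. Projections do not increase tensor norms, so
\[
\dim F=(1-o(1))d,\qquad\eta\le r^{3/2-m},\qquad\|R\|_{op}\le2^{r+1}D=o(1).
\]
Hence $\sum_j\|w_j\|^2=(1-o(1))d$, and \eqref{eq:T} gives $\|T\|^2\ge(1-o(1))d\,r^{1-m}$. Consequently,
\[
d\,\eta^{1+1/m}/\|T\|^2\le Cr^{-1/2+3/(2m)}\le Cr^{-1/8}.
\]
Lemma \ref{lem:fisher} thus applies on $F$ with $\Lambda\to1$ and $\mathcal E\to0$. By \eqref{eq:bruijn} and Fatou's lemma,
\[
\liminf\ \cK/\|T\|^2\ge m\,c_m^2\int_0^1\rho^{2m-1}d\rho=c_m^2/2 .
\]
Together with Lemma \ref{lem:red}, this yields
\begin{equation}\label{eq:final}
\log(L^{2r}D)\ge(c_m^2-o(1))\,\|T\|^2/d\ge(c_m^2-o(1))\,r^{1-m},
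\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}, for admissible $\Sigma$]
Keep the notation of the previous proof. The hypothesis and \eqref{eq:final} give $\|T\|^2\le(1+o(1))\,n\,r^{-m}$. The map $M=\Pi_FH^{-1/2}\Sigma^{1/2}$ satisfies $MM^\top=\Pi_F\Gamma\Pi_F$, so its non-zero singular values are $1+o(1)$. Let $\Pi$ project onto its row space. Then $b_j=\Pi\Sigma^{-1/2}a_j$ is the image of $w_j$ under the pseudo-inverse of $M$. Since $\|R\|_{op}\to0$, the first claim follows. We also obtain
\[
\frac1n\sum_jr\|b_j\|^2\to1,\qquad\frac1n\sum_{i,j}\big(r\ip{b_i}{b_j}\big)^m=\frac{r^m}n\Big\|\sum_jb_j^{\otimes m}\Big\|^2\le1+o(1).
\]
By Jensen's inequality the diagonal terms contribute at least $1-o(1)$, which proves the third claim. The same bounds show that the mean square of the numbers $r\|b_j\|^2$ is at most $1+o(1)$, which proves the second.
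\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Let $r\ge1$, and let $c_0>0$ be a small constant. If $\log(L^{2r}D)\ge c_0$, we are done. Otherwise $D\le1/3$ and $\cK\le c_0d/2$. By Lemma \ref{lem:cov}, $\Gamma\preceq2I$ on a subspace of dimension at least $d/2$. On this subspace $R\preceq\frac23I$, so the projected columns satisfy $\sum_j\|w_j\|^2\ge d/6$. Now \eqref{eq:T} and \eqref{eq:crude} give $\cK\ge c\,d\,r^{1-m}$, and Lemma \ref{lem:red} concludes.

For $r<1$, choose an $n$-dimensional subspace containing the range of $A$. Its orthogonal complement contributes $d-n$ to the squared error. On the subspace, apply the case $r=1$, treating the other coordinates of $x$ as randomness of the encoder.
\end{proof}

\section{Proof of Achievability}\label{app:ub}

Throughout, $q=1/r$, the variables $G,G'$ are independent standard Gaussians, and $\mathsf u$ is the uniform law on $\cS$.

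\subsection{The Law of a Single Latent}

\begin{lemma}\label{lem:scalar}
For large $r$ there are a bounded function $\varphi$ with $\E[G\varphi(G)]=\sqrt q$ and a measurable family of laws $\pi_{g,g'}$ on $\cS$ with the following properties. Put $\tau^2=\frac q{1-q}(\E\varphi(G)^2-q)$ and $\bar v=\E\,\mathrm{Var}(\pi_{G,G'})$. Then
\begin{equation}\label{eq:mean}
\E\big(\mathrm{mean}(\pi_{G,G'})-\varphi(G)-\tau G'\big)^2\le\exp(-r^2/3),
\end{equation}
and, as $r\to\infty$, we have $\bar v\to1$ and
\begin{equation}\label{eq:Delta}
\Delta:=\E\,\KL(\pi_{G,G'}\|\mathsf u)+\frac{1-q}2\log(1-q)+\frac q2\log\bar v=\Big(\frac{c_m^2}2+o(1)\Big)q^m .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The posterior.} Consider the Mehler kernel
\[
K(s,g)=\frac1{\sqrt{1-q}}\exp\Big(\frac{g^2}2-\frac{(g-\sqrt q\,s)^2}{2(1-q)}\Big)=\sum_{k\ge0}q^{k/2}h_k(s)h_k(g).
\]
Set $\lambda(g)=\E_{s\sim\mathsf u}K(s,g)$, $\pi_g(s)=K(s,g)/(L\lambda(g))$ and $\sigma=(\log\lambda)'$. Differentiating $\log\lambda$ twice shows that the mean and variance of $\pi_g$ are
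\begin{equation}\label{eq:Mv}
M(g)=\sqrt q\,g+\frac{1-q}{\sqrt q}\,\sigma(g),\qquad v(g)=(1-q)\Big(1+\frac{1-q}q\,\sigma'(g)\Big).
\end{equation}
Let $J=\E\sigma(G)^2$. Insert \eqref{eq:Mv} into $\KL(\pi_g\|\mathsf u)=\E_{\pi_g}\log K-\log\lambda$, and use $\E[G\sigma(G)]=\E\sigma'(G)$. This gives
\begin{equation}\label{eq:KLpost}
\E\,\KL(\pi_G\|\mathsf u)=-\frac12\log(1-q)+\frac{1-q}2\big(\E\sigma'-J\big)-\E\log\lambda .
\end{equation}

The functions $\lambda,\lambda',\lambda'',\log\lambda,\sigma,\sigma'$ are $O(1+g^2)$, uniformly in $q\le1/2$. Hence the region $|g|>r^{1/4}$ contributes less than any power of $q$ to the expectations below. On $|g|\le r^{1/4}$ we have $K\to1$ uniformly. There, Taylor's formula in $\sqrt q$ gives
\[
\lambda(g)=1+c_mq^{m/2}h_m(g)+O\big(q^{(m+1)/2}(1+|g|)^C\big),
\]
together with the corresponding expansions of $\lambda'$ and $\lambda''$. Also $\E\lambda=1$ and $\E\lambda''=0$, the latter because $c_2=0$. Therefore
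\begin{align*}
-\E\log\lambda&=\E[\lambda-1-\log\lambda]=(c_m^2/2+o(1))q^m,\qquad J=(m\,c_m^2+o(1))q^m,\\
\E\sigma'+J&=\E[\lambda''/\lambda]=-\E[\lambda''(\lambda-1)/\lambda]=o(q^m),
\end{align*}
where the last step uses $\E[h_m''h_m]=0$. Substituting in \eqref{eq:Mv} and \eqref{eq:KLpost}, we get
\begin{equation}\label{eq:before}
\begin{split}
\E\,\KL(\pi_G\|\mathsf u)&=-\tfrac12\log(1-q)-J+\tfrac12c_m^2q^m+o(q^m),\\
\E\,v(G)&=(1-q)\big(1-J/q+o(q^{m-1})\big).
\end{split}
\end{equation}

\noindent\textbf{The correction.} Let $\bar G=G\,\mathbf 1\{|G|\le r^{1/4}\}$ and $\bar G'=G'\,\mathbf 1\{|G'|\le r\}$. Define $\varphi(G)=M(\bar G)+\alpha\bar G$, with $\alpha$ chosen so that $\E[G\varphi(G)]=\sqrt q$. Then $\E\varphi^2-q=\E(\varphi-\sqrt q\,G)^2$, and \eqref{eq:Mv} gives
\[
\alpha=(1+o(1))J/\sqrt q,\qquad\tau^2=(1+o(1))J .
\]
The variable $\beta=\alpha\bar G+\tau\bar G'$ tends to $0$ uniformly, since $m\ge4$. Also $\pi_{\bar G}\to\mathsf u$ uniformly. Thus, for large $r$,
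\[
\pi_{G,G'}(s):=\pi_{\bar G}(s)\Big(1+\beta\,\frac{s-M(\bar G)}{v(\bar G)}\Big)
\]
is a probability law. Its mean is $M(\bar G)+\beta=\varphi(G)+\tau\bar G'$, which proves \eqref{eq:mean}.

Its variance is $v(\bar G)-\beta^2$ plus $\beta$ times a bounded function of $\bar G$. As $\bar G'$ is centered and independent of $\bar G$, we get $\bar v=\E v(G)+o(q^{m-1})$. By \eqref{eq:before},
\begin{equation}\label{eq:logv}
\tfrac q2\log\bar v=\tfrac q2\log(1-q)-\tfrac12J+o(q^m).
\end{equation}
Finally,
\[
\KL(\pi_{G,G'}\|\mathsf u)=\KL(\pi_{\bar G}\|\mathsf u)+\beta\,\frac{\mathrm{Cov}_{\pi_{\bar G}}(s,\log K(s,\bar G))}{v(\bar G)}+\KL(\pi_{G,G'}\|\pi_{\bar G}).
\]
The fraction is a function of $\bar G$ equal to $\sqrt q\,\bar G/(1-q)+O(q)$. So the second term has expectation $(1+o(1))\alpha\sqrt q=(1+o(1))J$. The third term is $(1+o(1))\beta^2/2$, with expectation $(1+o(1))J/2$. When these are added to \eqref{eq:before} and \eqref{eq:logv}, the logarithms and the multiples of $J$ cancel in $\Delta$. This leaves \eqref{eq:Delta}.
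\end{proof}

\subsection{A Two-point Estimate}

\begin{lemma}\label{lem:pair}
Let $W'$ be a $k\times N$ Haar frame with $N\ge k+3$. Let $B\subset\R^k$ be a symmetric convex body inside the ball of radius $1/\sqrt2$. Let $t,t'$ be unit vectors with inner product $\varrho\in(-1,1)$, and put $p=\P(W't\in B)$. Then
\[
\P(W't\in B,\ W't'\in B)\le2p^2(1-\varrho^2)^{-k/2}.
\]
\end{lemma}

\begin{proof}
The density of $W't$ is
\begin{equation}\label{eq:dens}
f_N(y)=C_N(1-\|y\|^2)_+^{(N-k-2)/2},\qquad C_N=\frac{\Gamma(N/2)}{\pi^{k/2}\,\Gamma((N-k)/2)},
\end{equation}
and $C_{N-1}\le C_N$ because both densities integrate to one. Write $t'=\varrho t+\sqrt{1-\varrho^2}\,t''$ with $t''\perp t$. Given $W't=y\in B$, the vector $y'=W't''$ is distributed as $(I-yy^\top)^{1/2}Y$ with $Y\sim f_{N-1}$. Its density is even and log-concave, and on $B$ it is at most $\sqrt2f_{N-1}\le2f_N$.

Anderson's inequality \cite{And55} states that translating a symmetric convex set cannot increase its mass under such a density. The density also decreases along rays. Hence
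\[
\P\big(\varrho y+\sqrt{1-\varrho^2}\,y'\in B\mid y\big)\le\P\big(\sqrt{1-\varrho^2}\,y'\in B\mid y\big)\le(1-\varrho^2)^{-k/2}\,\P(y'\in B\mid y).
\]
The last probability is at most $2p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ub}, for Admissible $\Sigma$}

Fix a large $r$. From now on $o(\cdot)$ refers to $d\to\infty$. For a whitened input $x$, let
\[
f(W,x):=\min_{s\in\cS^n}\|\Sigma^{1/2}(x-Ws)\|,\qquad D:=L^{-2r}\exp(2r\Delta+2q^m).
\]
We prove that, for every deterministic sequence with $\|x\|^2=d$ and all large $d$,
\begin{equation}\label{eq:goal}
\P\Big(f(W,x)\le\sqrt d\,\big(\sqrt D+\exp(-r^2/7)\big)\Big)\ge\frac15 .
\end{equation}

This implies the theorem. Indeed, $f$ is $C2^{r/2}\sqrt n$-Lipschitz in $W$ for the Frobenius norm. A $1$-Lipschitz function on $SO(n)$ has variance $O(1/n)$ \cite{Mec19}, so the variance of $f$ is bounded in $d$. Then \eqref{eq:goal} gives $(\E f^2/d)^{1/2}\le\sqrt D+\exp(-r^2/7)+o(1)$, uniformly over the sphere $\|x\|^2=d$. Since $f$ is $2^{r/2}$-Lipschitz in $x$, the bound extends to random $x$ with $\E(\|x\|/\sqrt d-1)^2\to0$. By \eqref{eq:Delta}, $(\sqrt D+\exp(-r^2/7))^2$ is at most $L^{-2r}(1+(c_m^2+\epsilon)r^{1-m})$ once $r\ge r_0(\cS,\epsilon)$.

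\paragraph{Step 1: conditioning.} The vector $y_0=W^\top x$ is uniform on the sphere of radius $\sqrt d$ in $\R^n$. Attaching an independent length, write $y_0=\sqrt d\,g/\|g\|$ with $g\sim\cN(0,I_n)$. Given $g$, the matrix $W$ acts as a Haar frame from $g^\perp$ onto $x^\perp$.

Let $b=\Pi_{g^\perp}\varphi(g)$, where $\varphi$ from Lemma \ref{lem:scalar} is applied entrywise. By the law of large numbers, in probability,
\[
\|y_0+b-\varphi(g)\|=o(\sqrt n),\qquad\|b\|^2/n\to\E\varphi^2-q>0 .
\]
By rotational invariance,
\[
W^\top Wb=\omega b-\sqrt{\omega(1-\omega)}\,\|b\|\,u,
\]
where $\omega\to q$ in probability and $u$ is a uniform unit vector orthogonal to $g$ and $b$. Using further independent randomness, represent $u$ as the normalized projection onto $\{g,b\}^\perp$ of a vector $g'\sim\cN(0,I_n)$ independent of $g$. Then
\[
\tilde s:=y_0+\frac{b-W^\top Wb}{1-\omega}\qquad\text{satisfies}\qquad W\tilde s=x,\qquad\|\tilde s-\varphi(g)-\tau g'\|=o(\sqrt n)
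\]
in probability.

Condition on $g$, $g'$, $Wb$ and $W^\top Wb$. Put $U=\mathrm{span}(g,b,W^\top Wb)$ and $F=\{x,Wb\}^\perp$. Then $W$ maps $U^\perp$ into $F$, and $W^\top$ maps $F$ into $U^\perp$. The conditional law of $W$ is invariant under rotations of $\R^n$ that fix $U$ pointwise. Hence the restriction $W':U^\perp\to F$ is a Haar frame, with $N=n-3$ and $k=d-2$.

Let $\pi=\bigotimes_j\pi_{g_j,g'_j}$, let $\bar s$ be its mean, and put $\mathsf h=\log L-\E\,\KL(\pi_{G,G'}\|\mathsf u)$. With probability tending to one, $\pi$ has entropy $n\mathsf h+o(n)$ and total variance $n\bar v+o(n)$. By \eqref{eq:mean}, we also have $\|\bar s-\tilde s\|^2\le2n\exp(-r^2/3)$ with probability tending to one. We work on these events, which are determined by the conditioning.

\paragraph{Step 2: first moment.} For $s\in\cS^n$ put $t_s=\Pi_{U^\perp}(s-\bar s)$. By Chebyshev's inequality, there is a set $\cT$ with $\pi(\cT)\to1$ on which, uniformly,
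\[
\|\Pi_U(s-\bar s)\|\le n^{1/4},\qquad\|t_s\|^2=n\bar v+o(n),\qquad\pi(s)\le\exp(-n\mathsf h+o(n)).
\]
Define
\[
B:=\{y\in F:\ y^\top\Sigma y\le qD/\bar v\},\qquad Z:=\sum_{s\in\cT}\pi(s)\,\mathbf 1\{W't_s/\|t_s\|\in B\}.
\]
We have $x-Ws=W(\tilde s-\bar s)-W\Pi_U(s-\bar s)-W't_s$. If $Z>0$, it follows that
\[
f(W,x)\le\sqrt{dD}+\big(2^{r+1}n\exp(-r^2/3)\big)^{1/2}+o(\sqrt d),
\]
and for large $r$ this implies the event in \eqref{eq:goal}.

Now $\E Z=p\,\pi(\cT)$, with $p$ as in Lemma \ref{lem:pair}. For large $r$, admissibility gives $\|y\|^2\le2^{-r}$ on $B$. By eigenvalue interlacing, the compression of $\Sigma$ to $F$ has determinant at most $4^r$. Bound $p$ from below by the volume of $B$ times the minimum of \eqref{eq:dens} on $B$. Stirling's formula gives
\[
\frac1n\log p\ge-\frac{1-q}2\log(1-q)+\frac q2\log\frac D{\bar v}-2^{-r}-o(1).
\]
By the definitions of $\Delta$ and $D$, for large $r$ and then large $d$,
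\begin{equation}\label{eq:slack}
\mathsf h+\frac1n\log p\ge q^{m+1}-2^{-r}-o(1)\ge\frac12q^{m+1}.
\end{equation}

\paragraph{Step 3: second moment.} Let $\varrho=\varrho(s,s')$ be the cosine of the angle between $t_s$ and $t_{s'}$. By Lemma \ref{lem:pair},
\[
\frac{\E Z^2}{p^2}\le\sum_{s,s'\in\cT}\pi(s)\pi(s')\min\big\{2(1-\varrho^2)^{-k/2},\ 1/p\big\}.
\]
Fix $s\in\cT$, put $\delta=q^{m+2}$, and split the sum over $s'$ into two parts.

Suppose first that $|\varrho|\le1-\delta$. Then $-\log(1-\varrho^2)\le2\varrho^2\log(1/\delta)$. Also $\varrho^2\le2X^2/n$, where $X=\ip{t_s/\|t_s\|}{s'-\bar s}$. By Hoeffding's lemma, under $s'\sim\pi$ the variable $X$ is sub-Gaussian with a constant depending only on $\cS$. This part is therefore at most
\[
2\,\E_\pi\exp\big(2q\log(1/\delta)\,X^2\big)\le4
\]
for large $r$, because $q\log(1/\delta)\to0$ as $r\to\infty$.

Suppose next that $|\varrho|>1-\delta$. Then $s'$ is within distance $2\sqrt{\delta n}$ of $\bar s+t_s$ or of $\bar s-t_s$. Two points of $\cS^n$ in one such ball differ in at most $C\delta n$ coordinates. So there are at most $\exp(Cn\delta\log(1/\delta))$ such $s'$. By \eqref{eq:slack}, this part is at most
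\[
\exp\Big(n\big(C\delta\log(1/\delta)-\tfrac12q^{m+1}\big)+o(n)\Big),
\]
which tends to zero when $r$ is large.

We conclude that $\E Z^2\le(4+o(1))(\E Z)^2$. By the Cauchy--Schwarz inequality, $\P(Z>0)\ge\frac14-o(1)$. This proves \eqref{eq:goal} and completes the proofs of Theorems \ref{thm:ub} and \ref{thm:cov}. \qed

\end{document}
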